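# Random games under dependent joint chance constraints with nonconvex feasible strategy sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider an $n$-player game in which every player faces a linear joint chance constraint with dependent random rows. The known existence theorems for Nash equilibria take the confidence levels so high that the feasible strategy sets become convex. We prove that a pure Nash equilibrium exists without this convexity, provided the payoffs are strongly concave and an explicit inequality holds between their curvature, a feasibility margin and the size of the noise. The result covers every confidence level in $(1/2,1)$ for elliptical rows with smooth, decreasing, regularly decaying densities and a fixed Archimedean copula. It covers every level in $(0,1)$ for arbitrarily correlated rows that are jointly normal, or jointly $t$ with finite variance. Under a Slater condition and a nondegeneracy condition at the origin, the inequality holds for all sufficiently small noise. Strong concavity cannot be replaced by concavity, and for independent normal rows our constant is asymptotically optimal as the confidence level tends to one.

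**Keywords** Chance-constrained game · Elliptical distribution · Nash equilibrium · Weak convexity · Quantile function

**Mathematics Subject Classification** 90C15 · 90C26 · 91A10

## 1 Introduction

Since the work of Nash [12] and Debreu [4], the standard route to an equilibrium has been a fixed point argument on convex strategy sets. Chance constraints have been used in games to model both random payoffs [21] and random restrictions on strategies [22]. In the second case convexity becomes the main difficulty, because a joint chance constraint need not define a convex set even when its rows are independent and normal.

Henrion and Strugarek [6] showed that, for such rows, convexity holds above a threshold on the confidence level. Equilibria above such thresholds were obtained for independent normal rows [18], elliptical mixtures [19] and normal mean-variance mixtures [16]. The work closest to ours is that of Nguyen, Lisser and Singh [15]. They proved existence for elliptical rows linked by an Archimedean copula that does not depend on the strategy. Convexity has since been established for certain strategy-dependent copulas [14, 24], and Zhang and Lisser [24] lowered the thresholds. For jointly elliptical data, see [9, 23].

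All these results concern convex feasible sets, and this is restrictive. The threshold of [15] grows with the ratio of location to scale, so it tends to one as the noise around a nonzero mean becomes small. Above it, a nonzero strategy can be feasible only if all right-hand sides are positive, which excludes demand constraints. Better thresholds cannot remove the difficulty: at any fixed level in $(1/2,1)$, the feasible set can be nonconvex for all small noise (Proposition 3.3).

In this paper, we extend the main theorem of [15] to nonconvex feasible sets. We show that the quantile of the largest constraint violation is weakly convex away from the origin. The modulus is proportional to the noise and does not depend on the location vectors or the right-hand sides. We prove this in two models:

- the copula model of [15], at every level above $1/2$, under a smoothness and decay condition on the densities (Assumption 2);
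- a model with no copula assumption, at every level in $(0,1)$, which includes jointly normal rows and jointly $t$ rows of finite variance with any cross-correlation (Assumption 3).

A player whose payoff has enough curvature to offset this modulus does not need a convex feasible set (Theorem 3.1). For independent normal rows, our constant is within a factor $1.23$ of the best possible at level $0.95$, and the factor tends to one with the level. To our knowledge, no earlier theorem gives pure equilibria for these games when the feasible sets are nonconvex.

Several ideas are borrowed. Quantile reformulations are standard; see, e.g., [10]. Bounding the multipliers so that each player's Lagrangian becomes concave is an idea used for nonconvex games by Pang and Scutari [17]. Lemma 3.2 adapts the Neumann problem method of Kolesnikov and Milman [7], and Lemma 3.4 uses a radial vector field as in [8]. Lemma 3.3 follows the way Bobkov and Ledoux [1] differentiate the Prékopa–Leindler inequality, keeping a boundary term in the spirit of [11].

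Section 2 describes the game and the tools we use. Section 3 proves the existence theorem and examines its sharpness, and Section 4 concludes. Three auxiliary lemmas are proved in the appendices.

## 2 The model and preliminary results

### 2.1 Chance-constrained game

Let $H=\{1,\dots,n\}$ be the set of players. Player $i$ chooses $x^i$ in a nonempty convex compact set $S^i\subset\mathbb R^{d_i}$. We write $S=\prod_iS^i$ and $x=(x^i,x^{-i})$. Given a random $K_i\times d_i$ matrix $V^i$, a vector $D^i\in\mathbb R^{K_i}$ and a level $\alpha_i$, the feasible strategy set of player $i$ is
$$S^i_{\alpha_i}=\{x^i\in S^i\mid \mathbb P(V^ix^i\le D^i)\ge\alpha_i\}.$$
This set is compact, because the probability is upper semicontinuous in $x^i$ by Fatou's lemma. The payoff $p_i:S\to\mathbb R$ may be the expected value of a random payoff, as in [15]. We call this game the chance-constrained game (CCG). The Euclidean norm is denoted by $|\cdot|$.

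**Definition 2.1** A profile $x\in\prod_iS^i_{\alpha_i}$ is a Nash equilibrium of the CCG if $p_i(x)\ge p_i(z,x^{-i})$ for all $i\in H$ and all $z\in S^i_{\alpha_i}$.

**Assumption 1.** *For each $i\in H$, $p_i$ is continuous on $S$, and there is $m_i\ge0$ such that $x^i\mapsto p_i(x^i,x^{-i})+\frac{m_i}2|x^i|^2$ is concave on $S^i$ for every $x^{-i}$.*

With $m_i=0$, these are the properties of the payoffs used in [15].

### 2.2 Basic concepts and known results

**Definition 2.2** We write $U\sim Ellip(\mu,\Sigma,\Psi)$, with $\Sigma$ positive definite, if $U$ has characteristic function $t\mapsto e^{\mathrm it^T\mu}\Psi(t^T\Sigma t)$.

For $x\ne0$, the law of $(U-\mu)^Tx/\sqrt{x^T\Sigma x}$ is then symmetric and depends only on $\Psi$ [5].

**Definition 2.3** ([6]) A density $f$ is $r$-decreasing if it is continuous on $(0,\infty)$ and $t^rf(t)$ is strictly decreasing for all large $t$.

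**Definition 2.4** A copula is strictly Archimedean if it has the form $\psi^{-1}(\sum_k\psi(u_k))$, where the generator $\psi$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$.

**Proposition 2.1** (Debreu–Fan–Glicksberg; see [4]) *A game with finitely many players, nonempty convex compact strategy sets in Euclidean spaces, and continuous payoffs that are concave in the player's own strategy has a Nash equilibrium.*

**Proposition 2.2** (Prékopa–Leindler [20]) *Let $0<t<1$. If nonnegative measurable functions on $\mathbb R^N$ satisfy $h((1-t)z_0+tz_1)\ge h_0(z_0)^{1-t}h_1(z_1)^t$ for all $z_0,z_1$, then $\int h\ge(\int h_0)^{1-t}(\int h_1)^t$.*

**Proposition 2.3** (Borell [2]) *Let a probability measure $P$ on $\mathbb R^N$ have density $g^{-\beta}$, where $g$ is positive and convex and $\beta>N$. For convex bodies $A_0,A_1$ and $0\le t\le1$,*
$$P((1-t)A_0+tA_1)^{-1/(\beta-N)}\le(1-t)P(A_0)^{-1/(\beta-N)}+tP(A_1)^{-1/(\beta-N)}.$$

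**Proposition 2.4** (Nazarov [13]; Theorem 1 of [3]) *Let $Y$ be a centered normal vector in $\mathbb R^K$ whose components have variance at least $\sigma^2>0$. For $y\in\mathbb R^K$ and $\gamma>0$,*
$$\mathbb P(Y\le y+\gamma\mathbf 1)-\mathbb P(Y\le y)\le\frac\gamma\sigma\big(\sqrt{2\log K}+2\big).$$

## 3 Existence of Nash equilibrium

Until Theorem 3.1 we work with one player $i$, and we omit the index $i$ except in $S^i$ and $S^i_{\alpha}$. The rows $V^1,\dots,V^K$ have location vectors $\mu^k$ and positive definite scale matrices $\Sigma^k$, and $D=(D^1,\dots,D^K)^T$. Let $\lambda$ and $\lambda_{\min}$ be the largest and the smallest of all eigenvalues of the matrices $\Sigma^k$. Put
$$\sigma_k(x)=\sqrt{x^T\Sigma^kx},\qquad\underline\sigma(x)=\min_k\sigma_k(x),\qquad\chi=\sqrt{\lambda/\lambda_{\min}}.$$
Thus $\sigma_k\le\chi\underline\sigma$ for every $k$. We need only one of the next two assumptions. Each comes with a constant $c$.

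**Assumption 2.** *The level $\alpha$ lies in $(1/2,1)$, and $V^k\sim Ellip(\mu^k,\Sigma^k,\Psi^k)$. Let $F_k$ be the distribution function of $\xi_k(x)=(V^k-\mu^k)^Tx/\sigma_k(x)$, and let $q_k=F_k^{-1}(\alpha)$.*

1. *The vectors $(\xi_k(x))_k$, $x\in S^i\setminus\{0\}$, share one strictly Archimedean copula. Its generator $\psi$ is convex and $C^2$ on $(0,1)$.*
2. *$F_k$ has a density $f_k$ that is $C^1$ on $(0,\infty)$, and $f_k'<0$ on $[q_k,\infty)$.*
3. *The constant $c=\min\{c',c''\}$ is finite, where*
$$c'=\max_k\sup_{t\ge q_k}\frac{f_k(t)}{|f_k'(t)|},\qquad c''=K\chi\,\frac{\max_k\sup_{t\ge q_k}f_k(t)^2/|f_k'(t)|}{\min_kf_k\big(F_k^{-1}(1-\frac{1-\alpha}K)\big)}.\tag{1}$$

*Remark 3.1* Condition 1 follows from the copula assumption of [15], under which $\psi^{-1}$ is convex, strictly decreasing and $C^2$. Given condition 2, condition 3 holds if each $f_k$ is $r$-decreasing for some $r>0$, whereas [15] needs $r\ge2$. Indeed, $f_k^2/|f_k'|\le tf_k(t)/r$ for large $t$, and $tf_k(t)\to0$ because $f_k$ is integrable and eventually decreasing. In particular, Cauchy rows are allowed.

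**Assumption 3.** *The level $\alpha$ lies in $(0,1)$, and $V^k=\mu^k+A^kZ$ with $\Sigma^k=A^k(A^k)^T$. The random vector $Z\in\mathbb R^N$ has a density $e^{-W}$ with $W\in C^\infty(\mathbb R^N)$.*

1. *The densities of $e^TZ$, $|e|=1$, are bounded by a constant $f_{\max}$.*
2. *There are $\beta>N$ and a continuous function $\omega>0$ such that*
$$\nabla^2W+\frac1\beta\nabla W\nabla W^T\succeq\omega\,\mathrm{Id},\qquad\mathbb E\Big[|Z|^2+\frac{(1+(1+|Z|)|\nabla W(Z)|)^2}{\omega(Z)}\Big]<\infty.$$

The cross terms $A^j(A^k)^T$ are unrestricted, so the copula may vary with the strategy. If $Z$ is standard normal, we set
$$B=\sqrt{2\log K}+2,\qquad c=\frac{5B}{2\alpha}.\tag{2}$$
Otherwise we put $B=Kf_{\max}$ and $\beta_0=\beta-N$. We choose $R$ such that $\alpha'=\mathbb P(|Z|\le R)>\max\{\alpha,1-\alpha e^{-2}\}$, and set
$$I_R=\mathbb E\Big[\frac{(N+(R+|Z|)|\nabla W(Z)|)^2}{\omega(Z)}+\frac\beta{\beta_0}(R+|Z|)^2\Big],\qquad c=\frac{25\,\chi B^2RI_R}{8\alpha^3\beta_0\big(1-(\alpha/\alpha')^{1/\beta_0}\big)}.\tag{3}$$

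*Remark 3.2* The normal law satisfies Assumption 3 with $\omega=1$. For the $t$ and Pearson type VII laws, $W=\frac{\beta'}2\log(a+|z|^2)+\text{const}$ with $a>0$, and the variance is finite when $\beta'>N+2$. For $N<\beta<\beta'$,
$$\nabla^2W+\frac{\nabla W\nabla W^T}\beta=\frac{\beta'}{a+|z|^2}\Big[\mathrm{Id}-\Big(2-\frac{\beta'}\beta\Big)\frac{zz^T}{a+|z|^2}\Big]\succeq\frac{\beta'\min\{1,\beta'/\beta-1\}}{a+|z|^2}\,\mathrm{Id}.$$
Since $(1+|z|)|\nabla W|$ is bounded, Assumption 3 holds whenever the variance is finite. Symmetry is not needed. The skewed hyperbolic law, with $W=\sqrt{1+|z|^2}+b^Tz+\text{const}$ and $|b|<1$, qualifies with $\omega=(1+|z|^2)^{-3/2}$.

In every case $c$ is independent of $\mu^k$, $D$ and $S^i$. It also does not change when all the noise terms $V^k-\mu^k$ are multiplied by the same positive number. Table 1 lists some values. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

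**Table 1** The constant $c$ in selected models.

| Dependence | Rows | Levels | Constant |
|---|---|---|---|
| Archimedean | normal | $(1/2,1)$ | $c\le1/\Phi^{-1}(\alpha)$ |
| Archimedean | Laplace, $f_k(t)=\frac12e^{-\lvert t\rvert}$ | $(1/2,1)$ | $c\le1$ |
| Archimedean | $t$ or Pearson VII, any tail index | $(1/2,1)$ | $c''$ in (1) |
| Any correlation | jointly normal | $(0,1)$ | (2) |
| Any correlation | jointly $t$ or Pearson VII, finite variance | $(0,1)$ | (3) |

We reformulate the chance constraint through the $\alpha$-quantile of the largest violation,
$$Q(x)=\min\{r\in\mathbb R\mid\mathbb P(Vx\le D+r\mathbf 1)\ge\alpha\}.$$

**Proposition 3.1** *Let Assumption 2 or 3 hold. Then $S^i_\alpha=\{x\in S^i\mid Q(x)\le0\}$. Moreover, $\mathbb P(Vx\le D+r\mathbf 1)>\alpha$ for $x\in S^i$ and $r>Q(x)$, and $Q$ is continuous on $S^i$.*

*Proof.* The first claim follows from the definition of $Q$. Let $Y(x)=\max_k((V^k)^Tx-D^k)$. The second claim is clear for $x=0$, so let $x\neq0$.

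Under Assumption 2, each row holds with probability at least $\alpha$ at $r=Q(x)$. Its standardized right-hand side is therefore at least $q_k$. Since $F_k$ is strictly increasing on $[q_k,\infty)$ and $\psi$ is strictly decreasing, the claim follows.

Under Assumption 3, $Y(x)$ is a continuous function of $Z$ that is unbounded above and takes a value at most $Q(x)$. Hence $Q(x)<Y(x)<r$ on a nonempty open set, which has positive probability.

Thus $Y(x)$ has a unique $\alpha$-quantile. If $x_j\to x$, then $Y(x_j)\to Y(x)$ almost surely, and so $Q(x_j)\to Q(x)$. □

The next lemma is the main estimate. It bounds the nonconvexity of $Q$.

**Lemma 3.1** *Let Assumption 2 or 3 hold. Let $x(s)=x+sy$, $0\le s\le1$, be a segment in $S^i$ on which $\underline\sigma\ge\sigma^*>0$. Then*
$$s\mapsto Q(x(s))+\frac{c\lambda}{2\sigma^*}|y|^2s^2$$
*is convex on $[0,1]$.*

Under Assumption 3, the proof rests on three lemmas about smooth constraints. Let $P_Z$ be the law of $Z$. Let $M(s,z)$ be smooth, convex in $z$, and tend to $+\infty$ as $|z|\to\infty$, uniformly in $s\in[0,1]$. Suppose that the level sets of $M(s,\cdot)$ are null. Then the equation $P_Z\{M(s,\cdot)\le r(s)\}=\alpha$ has a unique solution $r(s)$.

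For a fixed $s\in(0,1)$, let $\Omega=\{M(s,\cdot)\le r(s)\}$. Since $r(s)>\min M(s,\cdot)$, this is a convex body with smooth boundary, on which $\nabla M\ne0$. Here $\nabla$ acts on $z$. Let $P_\partial$ be the measure on $\partial\Omega$ with density $e^{-W}/|\nabla M|$ with respect to surface area. For a smooth vector field $v$ on $\Omega$, put
$$\mathcal E(v)=\int_\Omega\big(\|\nabla v\|^2+v^T\nabla^2W\,v\big)\,dP_Z,\qquad M''[v](z)=\frac{d^2}{d\tau^2}M(s+\tau,z+\tau v(z))\Big|_{\tau=0},$$
where $\|\cdot\|$ is the Frobenius norm.

**Lemma 3.2** *The function $r$ is smooth on $(0,1)$. For each $s\in(0,1)$ there is a smooth field $v$ on $\Omega$ such that $\operatorname{div}v=\nabla W\cdot v$ and*
$$r''(s)\,P_\partial(\partial\Omega)=\mathcal E(v)+\int_{\partial\Omega}M''[v]\,dP_\partial.$$

*Proof.* See Appendix A. □

In the next two lemmas, $v$ is this field and $\gamma>0$ satisfies
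$$P_Z\{M(s,\cdot)\le r(s)-\gamma\}\ge\alpha e^{-2}.\tag{4}$$

**Lemma 3.3** *If $Z$ is standard normal, then $\gamma\int_{\partial\Omega}|v|^2\,dP_\partial\le2\mathcal E(v)$.*

*Proof.* See Appendix B. □

**Lemma 3.4** *Under Assumption 3, $\mathcal E(v)\ge0$ and $\gamma\int_{\partial\Omega}|v|\,dP_\partial\le\sqrt{I_R\,\mathcal E(v)}$. If $M(s,\cdot)$ is $L$-Lipschitz, then also*
$$P_\partial(\partial\Omega)\ge\frac{\alpha\beta_0\big(1-(\alpha/\alpha')^{1/\beta_0}\big)}{2RL}.$$

*Proof.* See Appendix C. □

*Proof of Lemma 3.1.* Put $b=\sqrt\lambda\,|y|$, so that $\sigma_k(y)\le b$ for all $k$. We write $\sigma_k$ and $\underline\sigma$ for the values at $x(s)$.

**Case 1: Assumption 2 holds.** Let
$$r(s)=Q(x(s)),\qquad h_k=\psi\circ F_k,\qquad t_k(s)=\frac{D^k+r(s)-(\mu^k)^Tx(s)}{\sigma_k}.$$
Then $t_k\ge q_k>0$ and
$$\sum_kh_k(t_k)=\psi(\alpha).\tag{5}$$
On $[q_k,\infty)$ we have $h_k'=\psi'(F_k)f_k<0$. With $\rho_k=|f_k'|/f_k$, we also have
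$$h_k''=\psi''(F_k)f_k^2+\psi'(F_k)f_k'\ge\rho_k|h_k'|.$$
By the implicit function theorem, $r$ is $C^2$ on $(0,1)$. Differentiating (5) twice gives
$$\sum_k|h_k'|\,t_k''=\sum_kh_k''(t_k')^2\ge\sum_k|h_k'|\,\rho_k(t_k')^2,$$
where $h_k'$, $h_k''$ and $\rho_k$ are evaluated at $t_k$. Differentiating $t_k\sigma_k$ twice gives
$$r''=t_k''\sigma_k+2t_k'\sigma_k'+t_k\sigma_k''.$$
The location vector has disappeared from this identity. Since $\sigma_k$ is a norm evaluated along a line, $\sigma_k''\ge0$ and $|\sigma_k'|\le b$. Multiply the identity by $w_k=|h_k'|/\sigma_k$ and sum over $k$. This yields
$$r''\sum_kw_k\ge\sum_kw_k\big(\rho_k\sigma_k(t_k')^2+2t_k'\sigma_k'\big)\ge-\frac{b^2}{\underline\sigma}\sum_k\frac{w_k}{\rho_k}.$$
It remains to show that $\sum_kw_k/\rho_k\le c\sum_kw_k$. This is clear with $c'$ in place of $c$.

For $c''$, let $j$ minimize $F_j(t_j)$. The union bound gives $1-\alpha\le K(1-F_j(t_j))$, so $f_j(t_j)\ge f_j(F_j^{-1}(1-\frac{1-\alpha}K))$. Convexity of $\psi$ gives $|\psi'(F_k(t_k))|\le|\psi'(F_j(t_j))|$ for all $k$. Hence
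$$\sum_k\frac{w_k}{\rho_k}\le\frac{K|\psi'(F_j(t_j))|}{\underline\sigma}\max_k\frac{f_k(t_k)^2}{|f_k'(t_k)|}\le c''\,\frac{|\psi'(F_j(t_j))|f_j(t_j)}{\chi\underline\sigma}\le c''w_j.$$
Therefore $r''\ge-cb^2/\sigma^*$.

**Case 2: Assumption 3 holds.** For $\eta>0$, define
$$\ell_0(s,z)=\eta\sqrt{1+|z|^2}-\frac1\eta,\qquad\ell_k(s,z)=(\mu^k+A^kz)^Tx(s)-D^k\quad(1\le k\le K),$$
$$M_\eta=\eta\log\sum_{k=0}^Ke^{\ell_k/\eta},\qquad M_0=\max_{1\le k\le K}\ell_k.$$
The function $M_\eta$ is real analytic, convex in $z$ and at least $\ell_0$. So it has the properties listed before Lemma 3.2. Let $r_\eta(s)$ be its quantile. For $\eta\le\sigma^*$, the function $M_\eta(s,\cdot)$ is $\chi\underline\sigma$-Lipschitz.

We have $\ell_0''[v]\ge0$, and $\ell_k''[v]=2y^TA^kv\ge-2b|v|$ for $k\ge1$. The log-sum-exp function is convex, and its gradient is a probability vector. Hence $M_\eta''[v]\ge-2b|v|$, and Lemma 3.2 gives
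$$r_\eta''\,P_\partial(\partial\Omega)\ge\mathcal E(v)-2b\int_{\partial\Omega}|v|\,dP_\partial.\tag{6}$$

Next we verify (4). For $\eta\ge0$, let $\mathcal F_\eta(s,r)=P_Z\{M_\eta(s,\cdot)\le r\}$. The function $\mathcal F_0(s,\cdot)$ is Lipschitz with constant $B/\underline\sigma$. In the normal case this is Proposition 2.4. Otherwise it follows by summing the density bounds of the $K$ rows.

As $\eta\to0$, $M_\eta\to M_0$ uniformly on compact sets. Together with the Lipschitz bound, this shows that $\mathcal F_\eta\to\mathcal F_0$ uniformly in $(s,r)$. Take $\eta$ so small that $|\mathcal F_\eta-\mathcal F_0|\le\alpha/40$, and put $\gamma=4\alpha\underline\sigma/(5B)$. Then
$$\mathcal F_\eta(s,r_\eta(s)-\gamma)\ge\alpha-\frac\alpha{20}-\frac{4\alpha}5>\alpha e^{-2},$$
so (4) holds for every $s$.

If $Z$ is standard normal, (6) and Lemma 3.3 give
$$r_\eta''\ge\min_{t\ge0}\Big(\frac\gamma2t^2-2bt\Big)=-\frac{2b^2}\gamma=-\frac{cb^2}{\underline\sigma}.$$
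Otherwise, (6) and Lemma 3.4 with $L=\chi\underline\sigma$ give
$$r_\eta''\ge\frac{\mathcal E(v)-2b\sqrt{I_R\mathcal E(v)}/\gamma}{P_\partial(\partial\Omega)}\ge-\frac{b^2I_R}{\gamma^2P_\partial(\partial\Omega)}\ge-\frac{cb^2}{\underline\sigma}.$$
In both cases $r_\eta(s)+cb^2s^2/(2\sigma^*)$ is convex on $(0,1)$. By Proposition 3.1, $r_\eta(s)\to Q(x(s))$ as $\eta\to0$, and the limit is continuous on $[0,1]$. The lemma follows. □

The bound in Lemma 3.1 deteriorates near the origin. Truncating $Q$ removes this difficulty when the origin is safely feasible.

**Lemma 3.5** *Let Assumption 2 or 3 hold, and let $\delta,\sigma^*>0$. Suppose that $\underline\sigma(x)\ge\sigma^*$ for all $x\in S^i$ with $Q(x)>-\delta$. Put $G=\max\{Q,-\delta\}$ and $\kappa=c\lambda/\sigma^*$. Then $G+\frac\kappa2|\cdot|^2$ is convex on $S^i$.*

*Proof.* Restrict the function to a segment, and consider an interior point of that segment. If $Q>-\delta$ at this point, the function is convex nearby by Lemma 3.1. If $Q\le-\delta$, the convex function $-\delta+\frac\kappa2|\cdot|^2$ touches it from below there. In both cases it has a local supporting line. A continuous function on an interval with a local supporting line at every interior point is convex. □

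We now restore the player index and state the main result.

**Theorem 3.1** *Consider a CCG that satisfies Assumption 1. Suppose that each player $i$ satisfies one of the following conditions.*

1. *The set $S^i_{\alpha_i}$ is nonempty and convex.*
2. *Assumption 2 or 3 holds with constant $c_i$, and there are positive numbers $\delta_i,\Delta_i,\sigma_i^*$ such that:*
   - *(a) for every $x\in S$ there is $z\in S^i$ with $Q_i(z)\le-\delta_i$ and $p_i(z,x^{-i})\ge p_i(x)-\Delta_i$;*
   - *(b) $\underline\sigma_i(z)\ge\sigma_i^*$ for all $z\in S^i$ with $Q_i(z)>-\delta_i$;*
   - *(c) the following inequality holds:*
$$\frac{c_i\lambda_i}{\sigma_i^*}\cdot\frac{\Delta_i}{\delta_i}\le m_i.\tag{7}$$

*Then the CCG has a Nash equilibrium.*

The first factor in (7) scales like the noise. The second is the payoff that the player gives up per unit of safety margin.

*Proof.* Let $H_2$ be the set of players who satisfy condition 2, and let $G_i,\kappa_i$ be as in Lemma 3.5. We form an auxiliary game.

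- A player $i\notin H_2$ chooses $x^i\in S^i_{\alpha_i}$ and receives $p_i(x)$.
- A player $i\in H_2$ chooses $x^i\in S^i$ and receives $p_i(x)-\Lambda_iG_i(x^i)$.
- For each $i\in H_2$, an additional player chooses $\Lambda_i\in[0,\Delta_i/\delta_i]$ and receives $\Lambda_iG_i(x^i)$.

By (7), $\Lambda_i\kappa_i\le m_i$. Therefore
$$p_i-\Lambda_iG_i=\Big(p_i+\frac{m_i}2|x^i|^2\Big)-\Lambda_i\Big(G_i+\frac{\kappa_i}2|x^i|^2\Big)-\frac{m_i-\Lambda_i\kappa_i}2|x^i|^2$$
is concave in $x^i$. All payoffs are continuous, so Proposition 2.1 provides an equilibrium $(x,\Lambda)$.

Let $i\in H_2$, and suppose that $G_i(x^i)>0$. Then $\Lambda_i=\Delta_i/\delta_i$. Comparing $x^i$ with the strategy $z$ from (a) gives
$$p_i(x)>p_i(x)-\Lambda_iG_i(x^i)\ge p_i(z,x^{-i})+\Delta_i\ge p_i(x),$$
a contradiction. Hence $G_i(x^i)\le0$, which means $x^i\in S^i_{\alpha_i}$. Optimality of $\Lambda_i$ then gives $\Lambda_iG_i(x^i)=0$. For every $z\in S^i_{\alpha_i}$ we obtain
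$$p_i(z,x^{-i})\le p_i(z,x^{-i})-\Lambda_iG_i(z)\le p_i(x).$$
The players outside $H_2$ play best responses by construction. Thus $x$ is a Nash equilibrium of the CCG. □

*Remark 3.3* Under the hypotheses of Theorem 3.1 of [15], every player satisfies condition 1, by Lemma 3.1 of [15]. That theorem is therefore included, and the new content lies in condition 2.

The threshold of [15] is at least $F_k\big(|\mu^k|/\sqrt{\lambda_{\min}(\Sigma^k)}\big)$ for every row $k$. If some $\mu^k\ne0$, it tends to one as the noise vanishes. Above it, a feasible $x\ne0$ satisfies $D^k>(\mu^k)^Tx+|\mu^k||x|\ge0$. The next corollary treats vanishing noise at a fixed level, and it allows negative right-hand sides.

**Corollary 3.1** *Let Assumption 1 hold with $m_i>0$ for all $i$. Suppose that, for each player $i$:*

1. *Assumption 2 or 3 holds;*
2. *some $\bar x^i\in S^i$ satisfies $(\mu^{i,k})^T\bar x^i<D^{i,k}$ for all $k$;*
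3. *either $0\notin S^i$ or $\min_kD^{i,k}\ne0$.*

*Then there is $\varepsilon_0>0$ such that the CCG with rows $\mu^{i,k}+\varepsilon(V^{i,k}-\mu^{i,k})$ has a Nash equilibrium for every $\varepsilon\in(0,\varepsilon_0)$.*

*Proof.* Let $Q_i^\varepsilon$ be the quantile function of the rescaled constraint, and let $Q_i^0(z)=\max_k((\mu^{i,k})^Tz-D^{i,k})$. On $S^i$, the largest violation differs from $Q_i^0$ by at most $\varepsilon\max_k|V^{i,k}-\mu^{i,k}|\max_{z\in S^i}|z|$. Hence $Q_i^\varepsilon\to Q_i^0$ uniformly on $S^i$.

Fix $0<\delta_i<-Q_i^0(\bar x^i)$ and $\Delta_i>\max_Sp_i-\min_Sp_i$. Then (a) holds for small $\varepsilon$. We can also arrange that $\{z\in S^i\mid Q_i^\varepsilon(z)>-\delta_i\}$ avoids a fixed neighborhood of the origin for small $\varepsilon$.

- If $0\notin S^i$, this is automatic.
- If $\min_kD^{i,k}>0$, it suffices to take $\delta_i<\min_kD^{i,k}=-Q_i^0(0)$.
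- If $\min_kD^{i,k}<0$, replace $S^i$ by $S^i\cap\{Q_i^0\le Q_i^0(0)/2\}$. This convex compact set excludes the origin. It contains $\bar x^i$ and, for small $\varepsilon$, all feasible strategies, so the equilibria are unchanged.

Thus (b) holds with $\sigma_i^*$ proportional to $\varepsilon$. Since $\lambda_i$ is proportional to $\varepsilon^2$ and $c_i$ does not depend on $\varepsilon$, inequality (7) holds for small $\varepsilon$. □

We end the section by examining the hypotheses. A standard nearest-point argument shows that, without convexity, some condition must link the payoffs to the constraints.

**Proposition 3.2** *Suppose that $X=S^1_{\alpha_1}$ is not convex. Then there is a two-player game without a Nash equilibrium in which the feasible sets are $X$ and a ball, and Assumption 1 holds.*

*Proof.* Choose $x_0\in\operatorname{conv}X\setminus X$ and $R>0$ with $2R\operatorname{dist}(x_0,X)>(\operatorname{diam}X)^2$. Player 2 chooses $z$ with $|z-x_0|\le R$. The payoffs are $p_1=-|x-z|^2$ and $p_2=-z^T(x-x_0)$.

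At an equilibrium, $z=x_0-Re$ with $e=(x-x_0)/|x-x_0|$. Since $x_0\in\operatorname{conv}X$, some $x'\in X$ satisfies $e^T(x'-x_0)\le0$. Then
$$|x'-z|^2\le(\operatorname{diam}X)^2+R^2<(R+|x-x_0|)^2=|x-z|^2,$$
so player 1 gains by deviating. □

For $\alpha\in(1/2,1)$, define
$$\hat q=\Phi^{-1}(\sqrt\alpha),\qquad\hat\rho=\hat q+\frac{\varphi(\hat q)}{\Phi(\hat q)},\qquad\theta(\alpha)=\frac{\hat\rho}{\Phi^{-1}(\alpha)}.$$
We have $\theta(0.95)<1.23$, $\theta(0.99)<1.12$, and $\theta(\alpha)\to1$ as $\alpha\to1$.

**Proposition 3.3** *Fix $\alpha\in(1/2,1)$. Both statements below hold already for two-player games with independent normal rows at level $\alpha$.*

1. *There is a game that satisfies all hypotheses of Corollary 3.1, except that $m_1=0$, and has no Nash equilibrium for any sufficiently small $\varepsilon$. For these $\varepsilon$, the feasible set of player 1 is nonconvex.*
2. *Theorem 3.1 becomes false if the right-hand side of (7) is multiplied by any $\theta>\theta(\alpha)$.*

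*Proof.* Let $a,\eta\in(0,1)$, $L>0$ and $0\le m_0<1/\hat\rho$. Player 1 chooses
$$x=(u,w,y,x_4)\in S^1=[-a,a]\times[-1,1]\times[-1,0]\times\{L\}.$$
This player has two independent normal rows and right-hand side $0$. The two rows applied to $x$ have means $y\pm w$ and variances
$$\sigma_\pm(x)^2=\varepsilon^2\big[(x_4/L\pm u)^2+\eta^2(u^2+w^2+y^2)\big].$$
Both quadratic forms are positive definite. Player 2 chooses $z\in[-a,a]$ and has one row with law $N(0,\varepsilon^2)$ and right-hand side $1$. For small $\varepsilon$, every such $z$ is feasible. The payoffs are
$$p_1=y-uz-\frac{m_1}2(u^2+w^2+y^2),\qquad p_2=-(z-u)^2,\qquad\text{with }m_1=\varepsilon m_0.$$

At an equilibrium, $z=u$. The reflection $(u,w)\mapsto(-u,-w)$ preserves feasibility and raises $p_1$ by $2u^2$. Hence $u=z=0$, and $\sigma_+=\sigma_-\ge\varepsilon$. Log-concavity of $\Phi$ gives $\alpha\le\Phi(-y/\sigma_+)^2$. The equilibrium payoff of player 1 is therefore at most $-\hat q\varepsilon$.

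We construct a better response to $z=0$. Define $T(t)$ by $\Phi(T-t)\Phi(T+t)=\alpha$. This function is smooth and even, and a Taylor expansion of $\log\Phi$ gives $T(t)=\hat q+\hat\rho t^2/2+O(t^4)$. Take $u=a$ and $t=a/\hat\rho$, and define $y,w$ by
$$y\pm w=-\varepsilon\,(T\mp t)(1\pm a+2\eta).$$
For small $a$ and $\varepsilon$, this point lies in $S^1$ and $T\mp t>0$. It is feasible, because $\sigma_\pm\le\varepsilon(1\pm a+2\eta)$. Since $y=-\varepsilon(T(1+2\eta)-at)$, its payoff is
$$\varepsilon\Big[-\hat q+\frac{a^2}2\Big(\frac1{\hat\rho}-m_0\Big)+O(a^4)+O(\eta)\Big]+O(\varepsilon^3).$$
Choose first $a$ and then $\eta$ small. This payoff then exceeds $-\hat q\varepsilon$ for all small $\varepsilon$, so no equilibrium exists.

Taking $m_0=0$ proves the first statement. The nonconvexity follows from Proposition 2.1.

For the second statement, let $m_0>0$. Player 2 satisfies condition 1 of Theorem 3.1. For player 1, the strategy $(0,0,-1,L)$ shows that (a) holds with
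$$\delta_1=1-\hat q\varepsilon\sqrt{1+\eta^2},\qquad\Delta_1=1+a^2+m_1/2.$$
Condition (b) holds with $\sigma_1^*=\varepsilon(1-a)$. Also $\lambda_1\le\varepsilon^2(1+L^{-2}+\eta^2)$ and $c_1\le1/\Phi^{-1}(\alpha)$. The ratio of the left-hand side of (7) to $m_1$ is thus at most
$$\frac{(1+L^{-2}+\eta^2)\,\Delta_1}{\Phi^{-1}(\alpha)\,m_0\,(1-a)\,\delta_1}.$$
This is less than $\theta$ when $m_0$ is close to $1/\hat\rho$, $L$ is large, and $a,\eta,\varepsilon$ are chosen small in this order. □

Corollary 3.1 applies to the constraints of this example with any fixed continuous strongly concave payoffs. It therefore gives equilibria in games whose feasible sets are in fact nonconvex.

## 4 Conclusion

We have shown that games with dependent joint chance constraints can have pure Nash equilibria at levels where the feasible sets are not convex. Under Assumption 2 or 3, the nonconvexity of the quantile constraint away from the origin is at most proportional to the noise. A strongly concave payoff offsets it when (7) holds. Some condition on the payoffs is unavoidable, and for independent normal rows the constant in (7) is asymptotically optimal. We do not claim that the constants (2) and (3) are optimal. Jointly $t$ rows with infinite variance and arbitrary correlation are not covered.

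## Appendices

### Appendix A: Proof of Lemma 3.2

Since $\nabla M\ne0$ on $\partial\Omega$, the function $(s,r)\mapsto P_Z\{M(s,\cdot)\le r\}$ is smooth near $(s,r(s))$. Its derivative in $r$ is $P_\partial(\partial\Omega)>0$, and its derivative in $s$ is $-\int\partial_sM\,dP_\partial$. Hence $r$ is smooth and
$$\int_{\partial\Omega}(r'-\partial_sM)\,dP_\partial=0.$$
This is the compatibility condition for the Neumann problem
$$\operatorname{div}(e^{-W}\nabla u)=0\ \text{ in }\Omega,\qquad\nabla M\cdot\nabla u=r'-\partial_sM\ \text{ on }\partial\Omega.$$
The domain is bounded, connected and smooth, so the problem has a solution $u$ that is smooth up to the boundary. Let $v=\nabla u$, and extend $v$ to a smooth compactly supported field on $\mathbb R^N$. In $\Omega$, the matrix $\nabla v$ is symmetric and $\operatorname{div}v=\nabla W\cdot v$.

For small $\tau$, the map $z\mapsto z+\tau v(z)$ is a diffeomorphism. A change of variables gives
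$$\alpha=\int_{\{\Gamma(\tau,\cdot)\le0\}}J(\tau,z)\,dz,\tag{8}$$
where
$$\Gamma(\tau,z)=M(s+\tau,z+\tau v(z))-r(s+\tau),\qquad J(\tau,z)=e^{-W(z+\tau v(z))}\det(\mathrm{Id}+\tau\nabla v(z)).$$
At $\tau=0$ and in $\Omega$,
$$\partial_\tau\log J=\operatorname{div}v-\nabla W\cdot v=0,\qquad\partial_\tau^2\log J=-\|\nabla v\|^2-v^T\nabla^2Wv.$$
Thus $\int_\Omega J\,dz=\alpha-\frac{\tau^2}2\mathcal E(v)+O(\tau^3)$.

At $\tau=0$ and on $\partial\Omega$, we have $\partial_\tau\Gamma=0$ and $\partial_\tau^2\Gamma=M''[v]-r''$. By the implicit function theorem, the boundary of $\{\Gamma(\tau,\cdot)\le0\}$ is a normal graph over $\partial\Omega$ with outward height
$$\frac{\tau^2}2\,\frac{r''-M''[v]}{|\nabla M|}+O(\tau^3).$$
Comparing the terms of order $\tau^2$ in (8) gives $\int_{\partial\Omega}(r''-M''[v])\,dP_\partial=\mathcal E(v)$. □

### Appendix B: Proof of Lemma 3.3

Write $M=M(s,\cdot)$ and $r=r(s)$, and let $\Omega_t=\{M\le r-t\gamma\}$ for $0\le t\le1$. Let $g$ be smooth on $\Omega$, and put $A=\int_\Omega e^g\,dP_Z$.

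Take $z_0\in\Omega$, $z_1\in\Omega_1$ and $z=(1-t)z_0+tz_1$. Then $z\in\Omega_t$ by convexity of $M$. Since $Z$ is standard normal,
$$(1-t)W(z_0)+tW(z_1)=W(z)+\tfrac12t(1-t)|z_0-z_1|^2.$$
We have $z_0-z=t(z_0-z_1)$, and $\Omega$ is compact. Taylor's formula therefore gives a constant $C$ such that
$$g(z_0)-\tfrac t2|z_0-z_1|^2\le g(z)+\tfrac t2|\nabla g(z)|^2+Ct^2.$$
Apply Proposition 2.2 with $h_0=e^{g-W}\mathbb I_\Omega$ and $h_1=e^{-W}\mathbb I_{\Omega_1}$. This gives
$$A^{1-t}P_Z(\Omega_1)^t\le\int_{\Omega_t}\exp\Big((1-t)\big(g+\tfrac t2|\nabla g|^2+Ct^2\big)\Big)\,dP_Z.$$
Both sides equal $A$ at $t=0$. Comparing their right derivatives there, we get
$$A\log\frac{P_Z(\Omega_1)}A\le\int_\Omega\Big(\frac12|\nabla g|^2-g\Big)e^g\,dP_Z-\gamma\int_{\partial\Omega}e^g\,dP_\partial.$$
Jensen's inequality gives $\int_\Omega ge^g\,dP_Z\ge A\log(A/\alpha)$. Together with (4), this yields
$$\gamma\int_{\partial\Omega}e^g\,dP_\partial\le\frac12\int_\Omega|\nabla g|^2e^g\,dP_Z+2A.$$
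Now take $g=\log(|v|^2+\epsilon)$, for which $|\nabla g|^2e^g\le4\|\nabla v\|^2$, and let $\epsilon\to0$. Since $\nabla^2W=\mathrm{Id}$, we obtain $\gamma\int_{\partial\Omega}|v|^2\,dP_\partial\le2\mathcal E(v)$. □

### Appendix C: Proof of Lemma 3.4

Again write $M=M(s,\cdot)$ and $r=r(s)$. We have $(\nabla W\cdot v)^2=(\operatorname{div}v)^2\le N\|\nabla v\|^2$. Assumption 3 therefore gives
$$\mathcal E(v)\ge\int_\Omega\Big(\frac{\beta_0}\beta\|\nabla v\|^2+\omega|v|^2\Big)\,dP_Z\ge0.\tag{9}$$
By (4) and the choice of $R$, there is a point $z_0$ with $|z_0|\le R$ and $M(z_0)\le r-\gamma$. Convexity gives $(z-z_0)\cdot\nabla M(z)\ge\gamma$ on $\partial\Omega$. The divergence theorem, applied to the Lipschitz field $|v|e^{-W}(z-z_0)$, yields
$$\gamma\int_{\partial\Omega}|v|\,dP_\partial\le\int_\Omega\Big[\big(N+(R+|z|)|\nabla W|\big)|v|+(R+|z|)\|\nabla v\|\Big]\,dP_Z.$$
By the Cauchy–Schwarz inequality and (9), the right-hand side is at most $\sqrt{I_R\mathcal E(v)}$.

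For the last claim, let $\mathcal F(t)=P_Z\{M\le t\}$. By Assumption 3, $e^{W/\beta}$ is convex. Proposition 2.3 and the convexity of $M$ then show that $\mathcal F^{-1/\beta_0}$ is convex on $(\min M,\infty)$.

On the ball $\{|z|\le R\}$ we have $M\le M(z_0)+2RL$, so $\mathcal F(r+2RL)\ge\alpha'$. Also $\mathcal F(r)=\alpha$ and $\mathcal F'(r)=P_\partial(\partial\Omega)$. The tangent inequality at $r$ gives
$$(\alpha')^{-1/\beta_0}\ge\alpha^{-1/\beta_0}-\frac{2RL}{\beta_0}\,\alpha^{-1-1/\beta_0}\,P_\partial(\partial\Omega).$$
Rearranging proves the claim. □
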